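\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\widehat{\mathbb{F}}_m}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{On the empirical distribution function of Gaussian vector components:
a short proof of the Delattre--Roquain theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delattre and Roquain proved a functional central limit theorem for the
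empirical distribution function (e.d.f.) of the components of a
high-dimensional, non-stationary Gaussian vector. We give a short proof by
It\^o calculus. Once the vector is viewed as the endpoint of a Brownian
motion, the finite dimensional laws are read off one quadratic variation.
The e.d.f.\ is then squeezed between two continuous processes that satisfy
Kolmogorov's criterion. One argument covers both sets of assumptions of the
original theorem and all of its regimes. It does not use the fourth order
assumption, which is therefore superfluous, as Delattre and Roquain suspected.
\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 60F17; secondary 62G30, 60H05.

\noindent\textbf{Keywords:} empirical distribution function, functional
central limit theorem, Gaussian triangular arrays, It\^o calculus, Rosenthal
inequality.

\section{Introduction}

\subsection{Motivation and background}

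The false discovery proportion of the procedure of \citet{BH} is a
functional of empirical distribution functions of $p$-values. To describe
its fluctuations when the tests are correlated, one needs a version of
Donsker's theorem under dependence. For stationary Gaussian sequences, such
versions are due to \citet{DT} and \citet{CM}. In high-dimensional data the
correlations often have no relation to the order of the variables. This led
\citet{DR} to a theorem whose assumptions involve only sums of powers of the
correlations. Our purpose is to prove that theorem in a simpler way.

\subsection{Presentation of the main result}

For each $m\geq1$, let $Y=(Y_1,\dots,Y_m)$ be a centered Gaussian vector whose
covariance matrix $\Gamma=\Gamma^{(m)}$, possibly singular, has unit diagonal.
Let $Z$ be a standard Gaussian variable, $\phi$ its density and
$\Phi(z)=\P(Z\geq z)$ its \emph{upper} tail. For $t\in[0,1]$, put $I(t)=t$ and
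\[
\F(t)=\frac1m\sum_{i=1}^m\ind{\Phi(Y_i)\leq t},\qquad
\gamma_m=\frac1{m^2}\sum_{i\neq j}\Gamma_{ij},\qquad
r_m=\Big(\frac1m+|\gamma_m|\Big)^{-1/2}.
\]
We make two assumptions as $m\to\infty$:
\begin{align}
\frac{r_m^2}{m^2}\sum_{i\neq j}\Gamma_{ij}^2&\to0;
\tag{vanish-secondorder}\label{V}\\
m\gamma_m&\to\theta\in[-1,+\infty].\tag{$H_2$}\label{H2}
\end{align}
We show that $r_m(\F-I)$ then converges weakly to a continuous centered
Gaussian process with covariance
\begin{equation}\label{K}
K(t,s)=\frac{1}{1+|\theta|}(t\wedge s-ts)+\frac{\theta}{1+|\theta|}c_1(t)c_1(s),
\end{equation}
where $c_1(t)=\E[Z\ind{\Phi(Z)\leq t}]=\phi(\Phi^{-1}(t))$. For
$\theta=+\infty$, the two fractions are read as $0$ and $1$.

Theorem~3.1 of \citet{DR} reaches this conclusion in two situations. In the
first, \eqref{V} and \eqref{H2} are supplemented by
\begin{equation}\tag{$H_1$}\label{H1}
\frac{r_m^{4+\eps_0}}{m^2}\sum_{i\neq j}\Gamma_{ij}^4\to0
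\quad\text{for some }\eps_0>0.
\end{equation}
In the second, the assumptions are
\begin{align}
\frac{r_m^{2+\eps_0}}{m^2}\sum_{i\neq j}\Gamma_{ij}^2&\to0
\quad\text{for some }\eps_0>0;\tag{$H_3$}\label{H3}\\
m\gamma_m^{1+\eps_0}&\to+\infty\quad\text{for some }\eps_0>0.\tag{$H_4$}\label{H4}
\end{align}
Since $|\gamma_m|\leq1-1/m$, we have $r_m\geq1$. Hence \eqref{H3} implies
\eqref{V}, and \eqref{H4} implies \eqref{H2} with $\theta=+\infty$. Both
situations are thus contained in ours.

\subsection{Relation to existing literature}

The only earlier proof that we know of is the original one. Its finite
dimensional part uses a discrete martingale array. The compensator is
controlled through a Cholesky factorization, under a lower bound on the
spectrum of $\Gamma$ that is afterwards removed by perturbation. The sample
mean is reattached through stable convergence for an enlarged vector. For
tightness, a fourth moment is expanded over quadruples of indices, which are
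sorted by their coincidences and by the size of their correlations. The terms
are bounded with the Kibble--Slepian formula and norm estimates for Hermite
polynomials, and the result is fed into a specially adapted tightness
criterion. The assumptions \eqref{H3} and \eqref{H4} need a further
computation.

We keep three ideas from that proof: martingales, fourth moments, and the
separation of the term that is linear in $Y$ (as already in \citealp{DT}).
None of the other steps is needed here. Our martingales reveal all the
coordinates together in continuous time, so degeneracy of $\Gamma$ is harmless
and the sample mean belongs to the same stochastic integral as the rest.

Several of our devices have a history. The use of correlated Brownian motions
to prove Gaussian inequalities goes back to \citet{Neveu}, and
Lemma~\ref{lem:cov} is a form of the inequality of \citet{Geb}. \citet{NN}
prove tightness of partial sum processes by writing a function of Hermite rank
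$k$ as a $k$-fold divergence and applying Meyer's inequalities; see
\citet{MPZ} and \citet{MZ} for recent work on those processes.
Proposition~\ref{prop:ros} starts from the same idea, with $k=2$ and It\^o
integrals. For the e.d.f., however, a bound by $L^4$ norms alone is too weak,
and we need a two-term bound of Rosenthal type.

Squeezing an e.d.f.\ between smoothed versions of itself is also classical.
\citet{Hou} does so in the present Gaussian setting, with a common smoothing
width, to obtain finite sample bounds (see also \citealp{HS} for tail
estimates). We give each coordinate its own width, proportional to the sum of
its squared correlations, somewhat in the spirit of the adaptive truncation of
\citet{Oss}. This choice is what removes \eqref{H1}.

\subsection{Organization of the paper}

Section~\ref{sec:prel} introduces the Brownian representation.
Section~\ref{sec:main} states the theorem and gives two examples, and
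Section~\ref{sec:proof} proves it. Apart from It\^o's formula and isometry,
the proof relies on four textbook facts, (A1)--(A4), which are stated in
Appendix~\ref{sec:aux}.

\section{Preliminaries: a Brownian representation of $Y$}\label{sec:prel}

We write $|\cdot|$ for Euclidean and Hilbert norms, $\fro{\cdot}$ for the
Frobenius norm, and $\|f\|_p=(\E|f(Z)|^p)^{1/p}$. The largest eigenvalue of
$\Gamma$ is $\lambda$, and $\e=(1,\dots,1)^T$. The letter $C$ denotes universal
constants, and $x\asymp y$ means $x/C\leq y\leq Cx$.

Only the law of $Y$ matters. We therefore take $Y=B(1)$, where
$B=\Gamma^{1/2}W$ and $W$ is a standard Brownian motion in $\R^m$. Each $B_i$
is a standard real Brownian motion in the filtration of $W$, and
$d\langle B_i,B_j\rangle_u=\Gamma_{ij}\,du$.

\begin{lemma}\label{lem:cov}
For each $i$, let $\xi_i$ be a square integrable function of the path $B_i$.
Then
\[
|\cov(\xi_i,\xi_j)|\leq|\Gamma_{ij}|(\var\xi_i\,\var\xi_j)^{1/2}
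\qquad\text{and}\qquad
\var\Big(\sum_i\xi_i\Big)\leq\lambda\sum_i\var\xi_i .
\]
\end{lemma}

\begin{proof}
By (A1), $\xi_i=\E\xi_i+\int_0^1\psi_i\,dB_i$, so that
$\cov(\xi_i,\xi_j)=\Gamma_{ij}\,\E\int_0^1\psi_i\psi_j\,du$. The first bound
follows from the Cauchy--Schwarz inequality, and the second from
$\psi^T\Gamma\psi\leq\lambda|\psi|^2$.
\end{proof}

Any bounded Borel function $f:\R\to\R$ decomposes as
\begin{equation}\label{dec}
f(x)=\E f(Z)+\ell x+g(x),\qquad\text{with }\ell=\E[Zf(Z)].
\end{equation}
We call $\ell$ the \emph{slope} of $f$ and $g$ its \emph{nonlinear part}. We
have $\E g(Z)=\E[Zg(Z)]=0$, hence $\var f(Z)=\ell^2+\|g\|_2^2$. The triangle
inequality gives $\|g\|_4\leq4\|f\|_4$.

\begin{lemma}\label{lem:rep}
Let $g$ be as in \eqref{dec}. For each $i$ there are continuous processes
$a_i$ and $b_i$ on $[0,1)$, adapted to the filtration of $B_i$, such that
\[
g(Y_i)=\int_0^1a_i\,dB_i,\qquad a_i(u)=\int_0^ub_i\,dB_i,\qquad
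\E\int_0^1a_i^2\,du=\E\int_0^1(1-u)b_i^2\,du=\|g\|_2^2 .
\]
In particular, $\E a_i(u)=0$.
\end{lemma}

\begin{proof}
The function $G(u,x)=\E g(x+\sqrt{1-u}\,Z)$ is smooth for $u<1$, and its
$x$-derivatives are bounded as long as $u$ stays away from $1$. Both $G$ and
$\partial_xG$ are annihilated by $\partial_u+\frac12\partial_x^2$. Moreover,
$G(0,0)=\E g(Z)=0$ and $\partial_xG(0,0)=\E[Zg(Z)]=0$. Set
$a_i(u)=\partial_xG(u,B_i(u))$ and $b_i(u)=\partial_x^2G(u,B_i(u))$. It\^o's
formula gives $G(u,B_i(u))=\int_0^ua_i\,dB_i$ and $a_i(u)=\int_0^ub_i\,dB_i$.
As $u\uparrow1$, the martingale $G(u,B_i(u))=\E[g(Y_i)\mid B_i(v),\,v\leq u]$
tends to $g(Y_i)$ in $L^2$. The last two equalities follow from It\^o's
isometry and Fubini's theorem.
\end{proof}

\section{Main result}\label{sec:main}

\subsection{Statement}

\begin{theorem}\label{thm}
Assume \eqref{V} and \eqref{H2}. Then, in the Skorokhod topology of $D[0,1]$,
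\[
r_m(\F-I)\leadsto\Z\qquad\text{as }m\to\infty,
\]
where $\Z$ is a continuous centered Gaussian process with covariance
\eqref{K}. In particular, this holds under \eqref{V}, \eqref{H1} and
\eqref{H2}, and also under \eqref{H3} and \eqref{H4}.
\end{theorem}

\subsection{Examples}

The next two examples show that dropping \eqref{H1} is a real gain. In both,
$0\leq\rho_m\leq1$, $\rho_m\to0$ and $|m\gamma_m|\leq\rho_m$. Thus
$r_m\sim\sqrt m$, condition \eqref{H4} fails, and $\theta=0$, so that $\Z$ is a
Brownian bridge.

\paragraph{Correlated pairs}
Let $\Gamma_{2k-1,2k}=\Gamma_{2k,2k-1}=\rho_m$ for $k\leq m/2$, with all other
off-diagonal entries zero. Theorem~\ref{thm} applies however slowly $\rho_m$
tends to $0$, whereas \eqref{H1} forces $\rho_m=o(m^{-1/4})$.

\paragraph{Alternating signs}
Let $\Gamma_{ij}=(-1)^{i+j}\rho_m$ for $i\neq j$, a model studied by
\citet{DR}. Theorem~\ref{thm} applies when $m\rho_m^2\to0$, whereas \eqref{H1}
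requires $m^{1+\eps}\rho_m^2\to0$ for some $\eps>0$.

\section{Proof of Theorem~\ref{thm}}\label{sec:proof}

\subsection{Additional notation and a moment inequality}

Put $\kappa=r_m/m$ and $X_m=r_m(\F-I)$. The definition of $r_m$ gives
\begin{equation}\label{norm}
\kappa^2m=\frac1{1+m|\gamma_m|}\leq1,\qquad
\kappa^2\,\e^T\Gamma\e=\frac{1+m\gamma_m}{1+m|\gamma_m|}\leq1 .
\end{equation}
Since $\lambda\leq1+\fro{\Gamma-I_m}$ and
$\fro\Gamma^2=m+\fro{\Gamma-I_m}^2$, assumption \eqref{V} yields
\begin{equation}\label{small}
\kappa\fro{\Gamma-I_m}\to0,\qquad\kappa\lambda\to0,\qquad\kappa\fro\Gamma=O(1).
\end{equation}
Finally, let
\[
w_i=\sum_{j=1}^m\Gamma_{ij}^2\geq1,\qquad\text{so that}\quad\sum_iw_i=\fro\Gamma^2 .
\]
The next bound holds for every correlation matrix. For $\Gamma=I_m$, its
right-hand side is that of Rosenthal's inequality.

\begin{proposition}\label{prop:ros}
Let $f_1,\dots,f_m$ be bounded Borel functions with nonlinear parts
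$g_1,\dots,g_m$. Then
\[
\E\Big(\sum_ig_i(Y_i)\Big)^4\leq
C\Big(\sum_iw_i\|f_i\|_2^2\Big)^2+C\lambda\sum_iw_i^2\|f_i\|_4^4 .
\]
\end{proposition}

\begin{proof}
Let $a_i,b_i$ be given by Lemma~\ref{lem:rep} for $g_i(Y_i)$, and let
$a=(a_1,\dots,a_m)^T$. Then $\sum_ig_i(Y_i)$ is the terminal value of a
martingale with bracket $\int_0^1|\Gamma^{1/2}a(v)|^2dv$.

Because $a$ is itself a martingale, this bracket equals $|N_1|^2$ for a second
martingale $N$, with values in the Hilbert space $L^2([0,1);\R^m)$, namely
\[
N_u=\big(v\mapsto\Gamma^{1/2}a(u\wedge v)\big),\qquad 0\leq u\leq 1.
\]
Indeed, $N_0=0$ and $dN_u=\sum_ib_i(u)h_i(u)\,dB_i(u)$, where $h_i(u)$ is the
indicator of $(u,1)$ times the $i$-th column of $\Gamma^{1/2}$. The inner
product of $h_i(u)$ and $h_j(u)$ is $(1-u)\Gamma_{ij}$, so the bracket of $N$
at time $1$ is the integrable variable
\[
Q=\int_0^1(1-u)\sum_{i,j}\Gamma_{ij}^2\,b_i(u)b_j(u)\,du .
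\]
Two applications of the Burkholder--Davis--Gundy inequality (A2) give
\begin{equation}\label{twice}
\E\Big(\sum_ig_i(Y_i)\Big)^4\asymp\E|N_1|^4\asymp\E Q^2 .
\end{equation}
Since $b_ib_j\leq(b_i^2+b_j^2)/2$, we have
\[
0\leq Q\leq\sum_iw_iq_i,\qquad\text{where }q_i=\int_0^1(1-u)b_i^2\,du .
\]
By Lemma~\ref{lem:rep}, $\E q_i=\|g_i\|_2^2\leq\|f_i\|_2^2$. If all the
functions but the $i$-th are replaced by $0$, then $Q$ becomes $q_i$, so
\eqref{twice} also shows that $\E q_i^2\asymp\|g_i\|_4^4\leq C\|f_i\|_4^4$. As
$q_i$ is a function of the path $B_i$, Lemma~\ref{lem:cov} gives
\[
\E Q^2\leq\Big(\sum_iw_i\E q_i\Big)^2+\var\Big(\sum_iw_iq_i\Big)
\leq\Big(\sum_iw_i\|f_i\|_2^2\Big)^2+C\lambda\sum_iw_i^2\|f_i\|_4^4 .\qedhere
\]
\end{proof}

\subsection{Convergence of finite dimensional laws}

\begin{proposition}\label{prop:fidi}
Under \eqref{V} and \eqref{H2}, the finite dimensional laws of $X_m$ converge
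to the centered Gaussian laws with covariance $K$.
\end{proposition}

\begin{proof}
A linear combination $\sum_k\alpha_kX_m(t_k)$ equals $\kappa\sum_if(Y_i)$,
where $f=\sum_k\alpha_k(\ind{\Phi(\cdot)\leq t_k}-t_k)$ is bounded, centered
and does not depend on $m$. Let $\ell$ be its slope and $g$ its nonlinear
part. By Lemma~\ref{lem:rep},
\[
\kappa\sum_if(Y_i)=\kappa\sum_i\int_0^1(\ell+a_i)\,dB_i .
\]
The bracket of this martingale at time $1$ is
$\kappa^2\int_0^1(\ell\e+a)^T\Gamma(\ell\e+a)\,du
=\ell^2\kappa^2\,\e^T\Gamma\e+T_1+2T_2+T_3$, where
\[
T_1=\kappa^2\sum_i\int_0^1a_i^2\,du,\quad
T_2=\ell\kappa^2\sum_i(\Gamma\e)_i\int_0^1a_i\,du,\quad
T_3=\kappa^2\int_0^1a^T(\Gamma-I_m)a\,du .
\]
We estimate the three terms with Lemma~\ref{lem:cov}, \eqref{norm} and
\eqref{small}.

The term $T_1$ has mean $\kappa^2m\|g\|_2^2$. By (A2),
$\E(\int_0^1a_i^2du)^2\leq C\|g\|_4^4$, so
\[
\var T_1\leq C\kappa^4\lambda m\|g\|_4^4\leq C\kappa^2\lambda\|g\|_4^4\to0 .
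\]
The term $T_2$ is centered. Since $|\Gamma\e|^2\leq\lambda\,\e^T\Gamma\e$,
\[
\var T_2\leq\ell^2\kappa^4\lambda|\Gamma\e|^2\|g\|_2^2
\leq\ell^2(\kappa\lambda)^2\|g\|_2^2\to0 .
\]
For $T_3$, let $A$ be the symmetric matrix obtained from $\Gamma-I_m$ by
replacing each eigenvalue by its absolute value. Then
$|a^T(\Gamma-I_m)a|\leq a^TAa$ and $\fro A=\fro{\Gamma-I_m}$. The variables
$a_i(u)$ are centered and have a common law, so
$|\E[a_i(u)a_j(u)]|\leq|\Gamma_{ij}|\,\E a_1(u)^2$. Hence
\[
\E|T_3|\leq\kappa^2\|g\|_2^2\sum_{i,j}|A_{ij}\Gamma_{ij}|
\leq\kappa^2\|g\|_2^2\,\fro{\Gamma-I_m}\fro\Gamma\to0 .
\]
By \eqref{norm} and \eqref{H2}, the bracket therefore converges in probability
to
\[
\lim_m\frac{\ell^2(1+m\gamma_m)+\|g\|_2^2}{1+m|\gamma_m|}
=\frac{1}{1+|\theta|}\|f\|_2^2+\frac{\theta}{1+|\theta|}\ell^2
=\sum_{k,k'}\alpha_k\alpha_{k'}K(t_k,t_{k'}).
\]
We conclude by (A3) and the Cram\'er--Wold device.
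\end{proof}

\subsection{Tightness of two continuous envelopes}

We replace the jump of the $i$-th indicator by a ramp of width $\delta_i$. The
resulting error is governed by $\sum_i\delta_i$, while
Proposition~\ref{prop:ros} will produce the term $\lambda\sum_iw_i^2/\delta_i$.
Both are under control if we take
\begin{equation}\label{delta}
\delta_i=\frac{\lambda w_i}{\fro\Gamma^2},\qquad\text{for then}\qquad
\sum_i\delta_i=\lambda,\qquad
\lambda\sum_i\frac{w_i^2}{\delta_i}=\fro\Gamma^4 .
\end{equation}
For $t\in[0,1]$, define the continuous processes
\[
S_m^\pm(t)=\kappa\sum_i\int_0^1\ind{\Phi(Y_i)\leq t\pm\eta\delta_i}\,d\eta,
\qquad X_m^\pm(t)=S_m^\pm(t)-\E S_m^\pm(t).
\]

\begin{proposition}\label{prop:tight}
Let $\Delta=\e^T\Gamma\e+\fro\Gamma^2$. For every correlation matrix $\Gamma$
and all $0\leq s<t\leq1$,
\[
\E\big(X_m^\pm(t)-X_m^\pm(s)\big)^4\leq C(\kappa^2\Delta)^2(t-s)^{3/2}.
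\]
\end{proposition}

\begin{proof}
Fix the sign, and put $d=t-s$ and
\[
f(x)=\ind{s<\Phi(x)\leq t},\qquad
f_i(x)=\int_0^1\ind{s\pm\eta\delta_i<\Phi(x)\leq t\pm\eta\delta_i}\,d\eta .
\]
If $\ell_i$ is the slope of $f_i$ and $g_i$ its nonlinear part, then
\[
X_m^\pm(t)-X_m^\pm(s)=\kappa\sum_ig_i(Y_i)+\kappa\sum_i\ell_iY_i .
\]

Consider the first sum. We have $0\leq f_i\leq\min(1,d/\delta_i)$, and
$\|f_i\|_1\leq d$ because $\Phi(Z)$ is uniform. Thus $\|f_i\|_2^2\leq d$ and
$\|f_i\|_4^4\leq d^2/\delta_i$. Proposition~\ref{prop:ros} and \eqref{delta}
give
\[
\E\Big(\sum_ig_i(Y_i)\Big)^4\leq C\fro\Gamma^4\,d^2\leq C\Delta^2d^{3/2} .
\]

For the second sum, we compare $\ell_i$ with the slope $\ell$ of $f$, which
satisfies $\ell^2\leq d$. An interval of length $d$ and its translate by at
most $\delta_i$ have a symmetric difference of length at most
$2\min(d,\delta_i)$. So $\|f_i-f\|_1\leq2\min(d,\delta_i)$. As
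$|f_i-f|\leq1$, H\"older's inequality gives
\[
(\ell_i-\ell)^2\leq(\E Z^8)^{1/4}\|f_i-f\|_{8/7}^2
\leq C\min(d,\delta_i)^{7/4}\leq C\delta_i\,d^{3/4}.
\]
Using $\sum_i\delta_i=\lambda$ and $\lambda^2\leq\fro\Gamma^2$, we obtain
\[
\var\Big(\sum_i\ell_iY_i\Big)\leq
2\ell^2\,\e^T\Gamma\e+2\lambda\sum_i(\ell_i-\ell)^2\leq C\Delta\,d^{3/4}.
\]
This sum is a centered Gaussian variable, so its fourth moment is at most
$C\Delta^2d^{3/2}$ as well.
\end{proof}

\subsection{End of the proof}

We have $S_m^-\leq r_m\F\leq S_m^+$ and
$\E[S_m^+(t)-S_m^-(t)]\leq\kappa\sum_i\delta_i=\kappa\lambda$. After
centering, this gives, for all $t\in[0,1]$,
\begin{equation}\label{squeeze}
X_m^-(t)-\kappa\lambda\leq X_m(t)\leq X_m^+(t)+\kappa\lambda,\qquad
\E|X_m^\pm(t)-X_m(t)|\leq2\kappa\lambda .
\end{equation}
Since $\kappa\lambda\to0$, the processes $X_m^\pm$ have the finite dimensional
limits found in Proposition~\ref{prop:fidi}. Since $\kappa^2\Delta=O(1)$ by
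\eqref{norm} and \eqref{small}, they are tight in $C[0,1]$ by
Proposition~\ref{prop:tight} and Kolmogorov's criterion (A4). Hence $X_m^-$
converges weakly in $C[0,1]$ to a continuous centered Gaussian process $\Z$
with covariance $K$.

The difference $X_m^+-X_m^-$ is also tight in $C[0,1]$, and it tends to $0$ in
$L^1$ at each $t$. It therefore tends to $0$ uniformly, in probability. By
\eqref{squeeze},
\[
\sup_t|X_m(t)-X_m^-(t)|\leq\sup_t|X_m^+(t)-X_m^-(t)|+\kappa\lambda
\xrightarrow{\ P\ }0 .
\]
The uniform distance dominates the Skorokhod distance, so $X_m\leadsto\Z$ in
$D[0,1]$.\qed

\begin{remark}
The same estimates give a finite sample bound. By
Proposition~\ref{prop:tight}, the largest increment of $X_m^\pm$ over the
dyadic intervals of length $2^{-k}$ has, in absolute value, expectation at
most $C\kappa\Delta^{1/2}2^{-k/8}$. Summing over $k$, and using
\eqref{squeeze}, $X_m(0)=0$ and $\lambda\leq\Delta^{1/2}$, we get for every
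correlation matrix
\[
\E\sup_t|\F(t)-t|\leq
\frac Cm\Big(\sum_{i,j}\big(\Gamma_{ij}+\Gamma_{ij}^2\big)\Big)^{1/2}.
\]
This may be compared with the bound $16(m^{-2}\sum_{i,j}|\Gamma_{ij}|)^{1/3}$
of \citet[Theorem~3]{Hou}.
\end{remark}

\appendix
\section{Classical auxiliary results}\label{sec:aux}

\paragraph{(A1) It\^o's representation}
Every square integrable function $\xi$ of a real Brownian path
$(\beta_u)_{u\leq1}$ can be written $\xi=\E\xi+\int_0^1\psi\,d\beta$, with
$\psi$ predictable and $\E\int_0^1\psi^2du=\var\xi$
\citep[Proposition~V.3.2]{RY}.

\paragraph{(A2) The Burkholder--Davis--Gundy inequality of order four}
Let $(N_u)_{u\leq1}$ be a continuous martingale in a separable Hilbert space,
with $N_0=0$. Its bracket $\langle N\rangle$ is the continuous increasing
adapted process, null at $0$, such that $|N|^2-\langle N\rangle$ is a local
martingale. Then $\E|N_1|^4\asymp\E\langle N\rangle_1^2$
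\citep[see][Theorem~1.1]{MR}.

We recall the usual argument, which shows that the constants are universal.
Put $x=(\E|N_1|^4)^{1/2}$ and $y=(\E\langle N\rangle_1^2)^{1/2}$. By stopping,
we may assume that $N$ and $\langle N\rangle$ are bounded. It\^o's formula
reads $|N_1|^2-\langle N\rangle_1=2\int_0^1(N,dN)$. The inequalities of
Cauchy--Schwarz and Doob then give
\[
(x-y)^2\leq\E\big(|N_1|^2-\langle N\rangle_1\big)^2
\leq4\,\E\Big[\sup_u|N_u|^2\,\langle N\rangle_1\Big]\leq8xy,
\]
whence $x\leq10y$ and $y\leq10x$.

\paragraph{(A3) Central limit theorem for continuous martingales}
Let $M^{(m)}$ be continuous real martingales, null at $0$, such that
$\langle M^{(m)}\rangle_1$ tends in probability to a constant $\sigma^2\geq0$.
Then $M^{(m)}_1\leadsto\mathcal N(0,\sigma^2)$. Indeed, by the
Dambis--Dubins--Schwarz theorem \citep[Theorems~V.1.6 and V.1.7]{RY},
$M^{(m)}_1=\beta^{(m)}(\langle M^{(m)}\rangle_1)$ for a Brownian motion
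$\beta^{(m)}$. By continuity of Brownian paths,
$M^{(m)}_1-\beta^{(m)}(\sigma^2)\to0$ in probability.

\paragraph{(A4) Kolmogorov's criterion}
Let $U_m$ be continuous processes on $[0,1]$ such that the variables $U_m(0)$
are tight and $\E|U_m(t)-U_m(s)|^4\leq L|t-s|^{3/2}$, with $L$ independent of
$m$, $s$ and $t$. Then $(U_m)$ is tight in $C[0,1]$
\citep[Theorem~XIII.1.8]{RY}.

\end{document}
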